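# A SHORT PROOF OF FINITE TERMINATION FOR A PATH FOLLOWING METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $y(p)$ be a unit speed $C^1$ curve of regular zeros of a $C^1$ map $H:R^{n+1}\to R^n$. The predictor-corrector method of Garcia and Li leaves the curve in any unit direction whose inner product with the tangent is at least a fixed $\delta>0$. It returns by Newton's method, carried to its limit. We give a short proof of their theorem that, with steps a fixed fraction of the largest acceptable ones, the method traverses a compact piece of the curve in finitely many iterations. The proof rests on one compactness argument and the intermediate value theorem. The second derivatives and the Lipschitz condition assumed in the original are not needed.

AMS (MOS) Subject Classifications - 65H10, 65H20

Key Words - Path following, predictor-corrector method, Newton's method, finite termination

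## SIGNIFICANCE AND EXPLANATION

A difficult system of equations can often be solved by deforming an easy one into it and tracing the resulting curve of solutions. One takes a short step off the curve and then uses Newton's method to get back on. For this to work, the steps that lead forward must not become shorter and shorter.

The usual way to rule this out is to estimate the constants in a convergence theorem for Newton's method. For a compact piece of a regular curve, and directions kept away from the perpendicular, no such estimates are necessary. The matrix that carries one Newton error to the next is continuous and vanishes on the curve, and this is all one has to know about it.

## §1. INTRODUCTION

Continuation methods trace a curve $y(p)$, $p^0\le p\le\bar p$, on which

$$H(y(p))=0,\qquad H:R^{n+1}\to R^n .$$

Typically $H$ is a homotopy, such as $H(x,t)=(1-t)(x-x^0)+tF(x)$, and the curve joins a known point to a zero of $F$. Since the curve may turn back in $t$, it is parametrized by arc length. See [1] for a general account.

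Menzel and Schwetlick [5] proved finite termination for a method that predicts along the tangent and corrects by Newton's method. Garcia and Li [4] allowed any predictor direction making a uniformly acute angle with the tangent. Their main result [4, Theorem 3.4] is that this method also terminates, when $H$ is $C^2$, $H'$ is Lipschitz and the curve is regular. Their proof obtains a zero from the Newton-Kantorovich theorem. Two propositions then identify this zero as a point farther along the curve. A lemma compares the step sizes at neighboring points, and an argument by contradiction finishes the proof.

A shorter route is to find the zero first and measure the Newton iterates against it. This idea is classical for curves parametrized by $t$; see Ortega and Rheinboldt [7, §10.4] and Avila [2]. It is used for pseudo-arclength continuation by Dickson, Kelley, Ipsen and Kevrekidis [3], with a bound on the inverse Jacobian and Lipschitz constants. The closest argument we know is the discussion of folds by Musin [6], which treats the tangent predictor on a $C^2$ arc. It combines a curvature bound, a second order predictor error, uniform inverse bounds and uniform Newton neighborhoods. Musin also notes, for curves parametrized by $t$, that moduli of continuity can replace second derivatives.

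We too find the zero first, and we use the standard integral formula for the Newton error (see, e.g., [8, (4.3)]). The simplification is that we do not estimate the factors in this formula. We regard the whole error matrix as one continuous function of the point on the curve, the error and the direction. A single open condition then gives the invertibility of the Jacobian, the convergence of the correctors and the forward motion, uniformly over all the directions allowed. No convergence theorem for Newton's method, implicit function theorem, inverse bound or curvature bound enters.

Section 2 describes the method. Section 3 proves the theorem of [4], for $C^1$ maps and the step rule made precise there.

## §2. THE PREDICTOR-CORRECTOR ALGORITHM

Let $H:R^{n+1}\to R^n$ be $C^1$, and let $P$ be an open interval containing $[p^0,\bar p]$, where $p^0<\bar p$. Let $y:P\to R^{n+1}$ be a $C^1$ curve with

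$$\|\dot y(p)\|=1,\qquad H(y(p))=0,\qquad \operatorname{rank}H'(y(p))=n\qquad (p\in P). \tag{2.1}$$

Vectors carry the Euclidean norm and matrices the induced norm. Differentiating $H(y(p))=0$ shows that $\dot y(p)$ spans the kernel of $H'(y(p))$.

Fix $0<\delta\le1$, $0<h\le1$ and $\varepsilon\ge0$. Call a pair $(p,b)$ *admissible* if

$$p^0\le p\le\bar p,\qquad \|b\|=1,\qquad b\cdot\dot y(p)\ge\delta . \tag{2.2}$$

The admissible pairs form a compact set.

Given a unit vector $b$ and a point $z$, put

$$G(x)=\begin{bmatrix}H(x)\\ b\cdot(x-z)\end{bmatrix}.$$

The *correctors* from $z$ are the Newton iterates

$$x^0=z,\qquad x^{j+1}=x^j-G'(x^j)^{-1}G(x^j),\qquad j=0,1,\dots \tag{2.3}$$

When we say that they converge, we include that each $G'(x^j)$ is invertible. The last component of $G$ is affine, so the correctors and their limit lie in the hyperplane $b\cdot(x-z)=0$.

The method starts at $y^0=y(p^0)$ and stops at the first $y^k=y(p^k)$ with $p^k\ge\bar p-\varepsilon$. Until then, it chooses any $b^k$ for which $(p^k,b^k)$ is admissible and forms the *predictor*

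$$z^k=y^k+h\,\Delta p_k\,b^k . \tag{2.4}$$

The step size $\Delta p_k$ is specified in §3. The next point $y^{k+1}$ is the limit of the correctors from $z^k$, with $b=b^k$.

The choice $b^k=\dot y(p^k)$ gives the Euler predictor, with $\delta=1$. The signed coordinate vector nearest to $\dot y(p^k)$ gives the elevator predictor of [4], with $\delta=1/\sqrt{n+1}$.

Three things have to be excluded: that the correctors fail to converge, that they converge to an earlier point of the curve, and that the points $y^k$ accumulate short of the end. Theorem 3.1 excludes the first two for all steps below one fixed length. Theorem 3.2 then excludes the third.

## §3. FINITE TERMINATION OF THE METHOD

**Theorem 3.1.**

*Let $H$ and $y$ be $C^1$ and satisfy (2.1), and fix $0<\delta\le1$. There is an $r\in(0,1]$ with the following property. If $(p,b)$ is admissible and $\|z-y(p)\|<r$, then the correctors from $z$ converge to a point $y(q)$, $q\in P$, where*

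$$b\cdot(z-y(p))=\lambda\,(q-p)\quad\text{for some }\lambda\in[\delta/2,\,1]. \tag{3.1}$$

**Proof:** For $s\in P$ and $v,b\in R^{n+1}$ put

$$A(s,v,b)=\begin{bmatrix}H'(y(s)+v)\\ b^{T}\end{bmatrix},\qquad E(s,v,b)=I-A(s,v,b)^{-1}\int_0^1A(s,\tau v,b)\,d\tau .$$

The matrix $E$ is defined and continuous on the open set where $A$ is invertible. If $(p,b)$ is admissible, then $A(p,0,b)$ is invertible, because $\dot y(p)$ spans the kernel of $H'(y(p))$ and $b\cdot\dot y(p)\ne0$. Moreover $E(p,0,b)=0$. So the conditions

$$s\in P,\qquad b\cdot\dot y(s)>\delta/2,\qquad A(s,v,b)\text{ is invertible},\qquad \|E(s,v,b)\|<1/2 \tag{3.2}$$

define an open set of triples $(s,v,b)$ containing the compact set $\{(p,0,b):(p,b)\text{ admissible}\}$. Hence there is a $\rho\in(0,1]$ such that (3.2) holds whenever $(p,b)$ is admissible, $|s-p|\le\rho$ and $\|v\|\le2\rho$. Set $r=\delta\rho/2$.

Let $p,b,z$ be as in the statement. On $[p-\rho,p+\rho]$ the function $b\cdot y(s)$ has derivative between $\delta/2$ and $1$, so it takes every value within $r$ of $b\cdot y(p)$. In particular $b\cdot y(q)=b\cdot z$ for some $q$ in this interval, and the mean value theorem gives (3.1). We have $G(y(q))=0$ and $\|z-y(q)\|\le r+\rho\le2\rho$.

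Now let $\|v\|\le2\rho$. Since

$$G'(y(q)+v)=A(q,v,b),\qquad G(y(q)+v)=\int_0^1A(q,\tau v,b)\,v\,d\tau ,$$

the Newton step is defined at $y(q)+v$ and takes it to $y(q)+E(q,v,b)\,v$. By (3.2), this at least halves the distance to $y(q)$. By induction, the correctors from $z$ are all defined and converge to $y(q)$. ∎

Theorem 3.1 takes the place of Theorem 3.1, Propositions 3.2 and 3.3, and Lemma 3.5 of [4]. It did not require us to separate the arc from other branches of $H=0$ beforehand. That follows afterwards: if $H(z)=0$ and $\|z-y(p)\|<r$, then the correctors stay at $z$, so $z=y(q)$ with $|q-p|\le\rho$.

We can now specify the step size, following [4, (3.9)]. For admissible $(p,b)$, let $\delta_1(p,b)\le\infty$ be the radius of the largest open ball about $y(p)$ from every point of which the correctors converge to a point of $y(P)$. Call $\Delta$ *acceptable* at $(p,b)$ if

(i) $0<\Delta<\delta_1(p,b)$, and

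(ii) the correctors from $y(p)+h\Delta b$ converge to $y(q)$ for some $q>p$.

In [4], $\Delta p_k$ is the largest acceptable number at $(p^k,b^k)$, and $p^{k+1}$ is the corresponding $q$. Two points are left implicit there. First, no particular radius $\delta_1$ is singled out. We have taken the largest; some such convention is necessary, since by (3.1) radii shrinking fast enough would stall the method. Second, a largest acceptable number need not exist. We therefore let $\Delta_k^*\le\infty$ be the supremum of the acceptable numbers at $(p^k,b^k)$, and allow

$$\Delta p_k=\text{any acceptable number that is at least }\min\{1,\ \Delta_k^*/2\}. \tag{3.3}$$

This includes the largest acceptable number whenever there is one.

**Theorem 3.2 (Garcia and Li).**

*Let $H$ and $y$ be $C^1$ and satisfy (2.1). Fix $\delta,h\in(0,1]$ and $\varepsilon\ge0$, and let $r$ be as in Theorem 3.1. For any admissible choice of the directions $b^k$, the method with step rule (3.3) is well defined. It reaches a point $y(p^N)$ with $p^N\ge\bar p-\varepsilon$ after*

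$$N\le\left\lceil\frac{2(\bar p-p^0)}{hr}\right\rceil$$

*iterations.*

**Proof:** Suppose the method has reached $y^k$ and has not stopped, so that $(p^k,b^k)$ is admissible. By Theorem 3.1, $\delta_1(p^k,b^k)\ge r$. Every $\Delta\in(0,r)$ is then acceptable, because for $z=y^k+h\Delta b^k$ the left side of (3.1) is $h\Delta>0$. Thus $\Delta_k^*\ge r$, a step size satisfying (3.3) exists, and any such step size is at least $r/2$.

By (ii), $p^{k+1}>p^k$. The curve has unit speed and $y^{k+1}$ lies in the hyperplane $b^k\cdot(x-z^k)=0$, so

$$p^{k+1}-p^k\ \ge\ \|y^{k+1}-y^k\|\ \ge\ b^k\cdot(y^{k+1}-y^k)\ =\ h\,\Delta p_k\ \ge\ hr/2 . \tag{3.4}$$

The bound on $N$ follows. ∎

The exact form of (3.3) matters little. By (3.4), any acceptable step sizes that are bounded away from zero give termination, and every number in $(0,r)$ is acceptable. So the method still terminates if $\delta_1$ is replaced by smaller radii bounded away from zero, or if (ii) is required for all $h\in(0,1]$ at once. It also terminates if a fixed trial step is halved until it becomes acceptable.

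Finally, for a constant step size $\Delta<r$, with $p^{k+1}$ the $q$ of Theorem 3.1, relation (3.1) gives

$$h\Delta\ \le\ p^{k+1}-p^k\ \le\ 2h\Delta/\delta .$$

The computed points then lie in order along the curve, and as close together as we wish when $h$ is small. As in [4], the correctors are carried to their limit, and no procedure for computing the step size is claimed.

## REFERENCES

[1] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, Berlin, 1990.

[2] J. H. Avila, "The Feasibility of Continuation Methods for Nonlinear Equations," SIAM J. Numer. Anal. 11 (1974) 102-122.

[3] K. I. Dickson, C. T. Kelley, I. C. F. Ipsen and I. G. Kevrekidis, "Condition Estimates for Pseudo-Arclength Continuation," arXiv:math/0603716 (2006).

[4] C. B. Garcia and T. Y. Li, "On a Path Following Method for Systems of Equations," MRC Technical Summary Report #1983, University of Wisconsin-Madison, July 1979.

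[5] R. Menzel and H. Schwetlick, "Zur Lösung parameterabhängiger nichtlinearer Gleichungen mit singulären Jacobi-Matrizen," Numer. Math. 30 (1978) 65-79.

[6] O. R. Musin, "Finding Solutions with the Borsuk-Ulam Theorem," arXiv:2610.39092 (2026).

[7] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[8] A. G. Ramm, "Universality of Newton's Method," arXiv:0911.0410 (2009).
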